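# Optimal Coresets for Robust Losses in Arbitrary Norms: The Exponent Is $(p+1)/2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many learning objectives have the form $\sum_{i=1}^n\rho(N_i(x))$, where the seminorm $N_i$ measures a vector-valued residual, $\rho$ is a robust loss, and $x\in\mathbb R^d$. A coreset is a reweighted subset of the terms that preserves the objective within a factor $1\pm\varepsilon$ at every $x$. Coresets of size nearly linear in $d$ are known for $\rho(t)=t$, but whether they exist for squares and other powers of general norms was left open. We determine the optimal size for every power, and for bounded nonconvex losses as well. For each $p\ge1$, a single coreset of size $\tilde O(d^{(p+1)/2}\varepsilon^{-2}\log n)$ serves all losses that are concave functions of $t^p$. A lower bound matches the dependence on $d$, $\varepsilon$ and $n$ together. For the pure power $t^p$, the optimal size is $\tilde\Theta(d^{(p+1)/2}\varepsilon^{-2})$. Thus concave losses admit nearly linear coresets in all norms, whereas the squared, Huber and Tukey losses can require order $d^{3/2}$ terms. The upper bounds are existence results.

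**Keywords:** Coresets, Robust losses, Sums of norms, Fat-shattering dimension, Matching lower bound.

## 1 Introduction

Empirical risk minimization often involves far more observations than parameters. It is then natural to replace the data by a small weighted subset on which every parameter has almost the same loss. Such a subset, called a coreset or sparsifier, remains valid when constraints or nonnegative penalties are added later.

Most of the existing theory treats scalar residuals. For the loss $|t|^p$, about $d^{\max\{1,p/2\}}$ terms suffice [1, 2, 3]. Robust losses are harder because they are not homogeneous and may be bounded. Clarkson et al. [4] studied the Tukey loss, and Musco et al. [5] obtained dimension dependence $d^{\max\{2,1+p/2\}}$ for M-estimators with growth of degree $p$. Jambulapati et al. [6] reached nearly linear size for subquadratic losses under a lower growth condition. For the Tukey loss, which violates that condition, they obtained $d^{1+o(1)}$ terms when the data and parameters are polynomially bounded.

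Vector-valued residuals arise in multi-response regression, group models and learning on hypergraphs. Nearly optimal results cover particular geometries, including Euclidean distances to a subspace [7, 8] and hypergraph energies [9, 10]. The closest work to ours is that of Jambulapati, Lee, Liu and Sidford [11]. They sparsified any sum of norms to $\tilde O(d\varepsilon^{-2})$ terms, and extended this to $p$-th powers, $1<p\le2$, under a uniform smoothness assumption. Without smoothness their bound is $\tilde O(d^{2-1/p}\varepsilon^{-2})$. This leaves open whether sums of squares, or other powers, of arbitrary norms have nearly linear sparsifiers. Their method samples from a log-concave measure defined by the objective, so it does not cover bounded nonconvex losses.

We answer this question negatively for every $p>1$ and identify the correct exponent. Our proof does not use convexity of the loss. It relies on the triangle inequality for the truncated seminorm $\min\{1,N_i\}$. The paper makes three **contributions**:

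1. **Universal upper bound:** One coreset of size $\tilde O(d^{(p+1)/2}\varepsilon^{-2}\log n)$ works for all concave functions of $t^p$, with no restriction on the norms or on the range of $x$. For pure powers with $1<p<2$, the exponent is strictly smaller than $2-1/p$ (Section 3.1).
2. **Nearly linear regimes:** The dimension dependence is nearly linear for concave losses in all norms, and for $p\le2$ in norms of type $p$ (Section 3.1).
3. **Matching lower bound:** The general bound is optimal in $d$, $\varepsilon$ and $n$ simultaneously, up to powers of its own logarithm (Section 3.2).

## 2 Proposed approach

### 2.1 Problem setup

Let $N_1,\dots,N_n$ be seminorms on $\mathbb R^d$, with $n\ge2$, and let $\rho:[0,\infty)\to[0,\infty)$. For $0<\varepsilon\le1/2$, a vector $w\in[0,\infty)^n$ is an *$\varepsilon$-coreset for $\rho$* if

$$\Big|\sum_{i=1}^n(w_i-1)\,\rho(N_i(x))\Big|\le\varepsilon\sum_{i=1}^n\rho(N_i(x))\qquad\text{for all }x\in\mathbb R^d. \tag{1}$$

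Its size $\|w\|_0$ is the number of nonzero weights. Regression residuals $\|A_ix-b_i\|$, in norms that may vary with $i$, are covered by appending one coordinate to $x$.

**Notations:** Logarithms are natural unless a base is shown, and $t_+=\max\{t,0\}$. The symbols $\tilde O(Q)$ and $\tilde\Theta(Q)$ hide powers of $\log Q$ only. Positive constants $c,C$ may depend on $p$ and change between lines. An $\eta$-cover of a set of vectors is a subset that approximates each of its elements within $\eta$ in $\ell_\infty$. Random signs are independent and uniform on $\{\pm1\}$.

### 2.2 Problem formulation

For $p\ge1$, define

$$\mathcal C_p=\{\rho(t)=g(t^p):\ g\text{ is concave and nondecreasing on }[0,\infty),\ g(0)=0\}.$$

The class $\mathcal C_1$ contains the powers $t^\gamma$ with $0<\gamma\le1$, the indicator of $t>0$, the capped $\ell_1$ loss, and the transformed $\ell_1$ loss $(a+1)t/(a+t)$. The class $\mathcal C_2$ also contains the squared, Huber, Cauchy, Tukey, Welsch and Geman–McClure losses, at every value of their scale parameters.

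We seek one $w$ that satisfies (1) for all $\rho\in\mathcal C_p$, and call it *$p$-universal*. By Lemma 1, it is enough to treat the single loss

$$\psi(t)=\min\{1,t\}^p .$$

### 2.3 Coreset construction

We repeatedly protect a small set of terms, discard at least half of the others, and double the weights of the unprotected survivors. The protected terms are chosen through the following standard notion. A nonempty set $I\subseteq S$ is *$\delta$-shattered* by $\mathcal V\subseteq[0,1]^S$ if there are levels $(t_i)_{i\in I}$ such that every $\sigma\in\{\pm1\}^I$ has a witness $v\in\mathcal V$ with

$$\sigma_i(v_i-t_i)\ge\delta\qquad\text{for all } i\in I.$$

We protect a maximal disjoint family of large sets that are shattered by parameters of small total loss. On the remaining terms, such parameters produce few patterns, so random halving is accurate.

The main task is to bound the number of protected terms. Take $T$ shattered sets of size $L$, and add one witness from each with random signs. If the witnesses interfere little, their sum displays about $LT$ freely chosen bits, whereas a point of $\mathbb R^d$ can display only about $d$. Interference is amplified by at most $T^{p-1}$, by the triangle inequality. For $p\le2$ it is also amplified by at most $CL^{p-1}$, because each norm matters only through $2^L$ linear forms. At $LT\approx d$, the smaller factor is at most about $d^{(p-1)/2}$, which explains the exponent.

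**Algorithm 1** (Protect and halve)

1. Input: seminorms $N_1,\dots,N_n$ and a target size $M_*$.
2. Initialize $w=(1,\dots,1)$ and $M=n$.
3. While $M>M_*$:
   - Partition the support of $w$ into classes of equal weight.
   - In each class $S$, choose a protected set $U$ and signs $(\xi_i)_{i\in S\setminus U}$ by Lemma 7, with the parameter given in Appendix A.2.
   - Replace $w_i$ by $(1+\xi_i)w_i$ for each unprotected $i$, and $M$ by $3M/4$.
4. Output: $w$.

Repeated halving is classical [2]. Deleting a few coordinates so that light vectors have few patterns is the strategy of Khanna, Putterman and Sudan [12] for linear codes. Brakensiek and Guruswami [13] extended it to set systems through the entropy of unions of light sets. Our sum of witnesses is a metric counterpart of those unions.

**Remark 1.** Algorithm 1 searches for shattered sets, and we do not claim that it runs in polynomial time. Our subject is the smallest possible size of a coreset.

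## 3 Theoretical properties

Our main bounds need no assumption on the seminorms. The following condition is used only in Theorem 2.

**Assumption 1** (Type $p$). We have $1\le p\le2$, and there is $\theta\ge1$ such that, for every $i$ and every finite sequence $(x_j)$, random signs $\zeta_j$ satisfy

$$\mathbb E\,N_i\Big(\sum_j\zeta_jx_j\Big)\le\theta\Big(\sum_jN_i(x_j)^p\Big)^{1/p}.$$

Euclidean seminorms $\|A_ix\|_2$ satisfy this with $\theta=1$. Seminorms $\|A_ix\|_\infty$ with at most $r$ rows satisfy it with $\theta=O(\sqrt{\log 2r})$.

Section 3.1 gives the upper bounds and Section 3.2 shows that the general bound is optimal. All proofs are in Appendix A.

### 3.1 Upper bound analysis

**Theorem 1.** *Let $p\ge1$ and $Q=d^{(p+1)/2}\varepsilon^{-2}\log n$. Any $n$ seminorms on $\mathbb R^d$ have a $p$-universal $\varepsilon$-coreset of size at most $CQ\log^{p+8}Q$.*

For $p=1$, one nearly linear coreset preserves the sum of the seminorms, the number of nonzero seminorms, and every concave loss between them. The two endpoints were treated separately in [11] and [14]. For a homogeneous loss, the dependence on $n$ can be removed.

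**Corollary 1.** *For every $\gamma>0$, any finite family of seminorms on $\mathbb R^d$ has an $\varepsilon$-coreset for $t^\gamma$ of size $\tilde O(d^{\max\{1,(\gamma+1)/2\}}\varepsilon^{-2})$.*

At $\gamma=3/2$, for example, this lowers the exponent $4/3$ of [11] to $5/4$. It also covers the nonconvex range $\gamma<1$. The next result shows that the superlinear factor disappears when random signs cancel.

**Theorem 2.** *Under Assumption 1, Theorem 1 holds with $Q=\theta^pd\,\varepsilon^{-2}\log n$.*

In particular, multi-response Huber and Tukey regression with Euclidean residuals have nearly linear coresets, regardless of the number of responses.

### 3.2 Lower bound and optimality

**Theorem 3.** *Let $p\ge1$. Let $\rho$ be nondecreasing and not identically zero, with $\rho(t)\le Kt^p$ for some $K$ and all $t\ge0$. There are $c,C>0$, depending only on $p$ and $\rho$, with the following property. If $\varepsilon\le c$, $d\ge C\log^2(1/\varepsilon)$ and $n\ge(d/\varepsilon)^C$, then there are $n$ seminorms on $\mathbb R^d$ for which every $\varepsilon$-coreset for $\rho$ satisfies*

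$$\|w\|_0\ge c\,\frac{d^{(p+1)/2}}{\varepsilon^2\log(1/\varepsilon)} .$$

*If $\rho$ is bounded, the right side can be multiplied by $\log n/\log d$.*

Even for constant $\varepsilon$, sums of squared norms can therefore require $\Omega(d^{3/2})$ terms. The smoothness assumption in the nearly linear bound of [11] cannot be dropped for any $p>1$. Combining Theorem 3 with Theorem 1 and Corollary 1 gives the following.

**Corollary 2.** *In the parameter range of Theorem 3, the optimal worst-case coreset sizes are:*

| Loss | Optimal size |
|---|---|
| All of $\mathcal C_p$ at once, or $\min\{1,t\}^p$ alone | $\tilde\Theta(d^{(p+1)/2}\varepsilon^{-2}\log n)$ |
| $t^p$, $p\ge1$ | $\tilde\Theta(d^{(p+1)/2}\varepsilon^{-2})$ |
| Capped $\ell_1$, transformed $\ell_1$ | $\tilde\Theta(d\,\varepsilon^{-2}\log n)$ |
| Tukey, Welsch, Geman–McClure | $\tilde\Theta(d^{3/2}\varepsilon^{-2}\log n)$ |

**Remark 2.** For the unbounded Huber and Cauchy losses, we determine the factor $d^{3/2}\varepsilon^{-2}$ but do not prove that $\log n$ is necessary. The norms in Theorem 3 are maxima of very many linear forms. For $1<p\le2$ this is unavoidable, since Theorem 2 gives nearly linear size for polynomially many forms.

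## 4 Conclusion and future work

For losses applied to arbitrary norms, growth of degree $p\ge1$ leads to the dimension exponent $(p+1)/2$. Allowing the loss to be bounded and nonconvex, and even choosing it after the coreset, costs a further factor $\log n$. Both statements are sharp up to powers of the logarithm of the size.

Two questions remain. One is whether coresets of this size can be found in polynomial time from evaluation oracles for the norms. The other is to determine the exact logarithmic factors, which we have not optimized.

## Appendix A. Theoretical proofs

### A.1 Auxiliary lemmas

We use the standard maximal inequality: for a finite set $\mathcal A$ of vectors and random signs $\zeta$,

$$\mathbb E\max_{a\in\mathcal A}\langle\zeta,a\rangle\le\sqrt{2\log|\mathcal A|}\;\max_{a\in\mathcal A}\|a\|_2. \tag{2}$$

The dual ball of a seminorm $N$ is the compact symmetric set $N^\circ=\{a:\langle a,x\rangle\le N(x)\text{ for all }x\}$. It satisfies $N(x)=\max_{a\in N^\circ}\langle a,x\rangle$.

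**Lemma 1.** *An $\varepsilon$-coreset for $\psi$ is $p$-universal.*

*Proof.* Fix $x$ and $\rho(t)=g(t^p)\in\mathcal C_p$. Let $u_1<\dots<u_m$ be the distinct positive values of $N_i(x)^p$, and put $u_0=0$. Let $c_j$ be the slope of the chord of $g$ over $[u_{j-1},u_j]$, and put $c_{m+1}=0$. Then $c_j\ge c_{j+1}$, and for every $i$,

$$\rho(N_i(x))=\sum_{j=1}^m(c_j-c_{j+1})\,u_j\,\psi\big(N_i(u_j^{-1/p}x)\big).$$

Apply (1) for $\psi$ at each point $u_j^{-1/p}x$ and sum. ∎

**Lemma 2** ([15]; see [16, Theorem 12.8]). *Let $\mathcal V\subseteq[0,1]^R$ be nonempty, with $|R|\le M$, and let $0<\delta\le1$. If $\mathcal V$ does not $\delta$-shatter any set of size greater than $f$, then it has an $8\delta$-cover of cardinality at most $\exp(Cf\log^2(2M/\delta))$.*

When no singleton is shattered, the diameter of $\mathcal V$ is at most $2\delta$, so one point suffices.

**Lemma 3** (Global entropy). *For any seminorms $(N_i)_{i\in I}$ on $\mathbb R^d$ and any $\eta>0$, the set $\{(\min\{1,N_i(z)\})_{i\in I}:z\in\mathbb R^d\}$ has an $\eta$-cover of cardinality at most $[(|I|+1)(1+4d/\eta)]^d$.*

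*Proof.* Given $z$, let $E$ be the union of the dual balls $N_i^\circ$ over those $i$ with $N_i(z)\le1$. Choose in $E$ a basis of its span with maximal volume. By Cramer's rule, every element of $E$ has coefficients in $[-1,1]$ in this basis.

Let $J$ consist of at most $d$ of these indices whose dual balls contain the basis. Put $N_J=\max_{l\in J}N_l$, with $N_\emptyset=0$. Then

$$N_J(z)\le1,\qquad\text{and}\qquad N_i\le dN_J\ \text{ on }\mathbb R^d\ \text{ whenever }N_i(z)\le1 .$$

For each $J$, fix an $\eta/(2d)$-net of $\{N_J\le1\}$ in the seminorm $N_J$. The volume bound, applied modulo the kernel, gives one with at most $(1+4d/\eta)^d$ points. Label $z$ by $J$ and a nearest net point. The number of labels is at most the claimed bound.

Suppose $z$ and $z'$ have the same label. If one of $N_i(z),N_i(z')$ is at most $1$, then $N_i(z-z')\le dN_J(z-z')\le\eta$. Otherwise both truncated values equal $1$. One representative per label therefore gives the cover. ∎

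**Lemma 4** (Random sums). *Let $\tilde N\le N$ be seminorms, where $\tilde N$ is the maximum of the absolute values of at most $2^L$ linear forms, for an integer $L\ge1$. For any sequence of at most $T$ vectors,*

$$\mathbb E\,\tilde N\Big(\sum_j\zeta_jx_j\Big)\le\vartheta\Big(\sum_jN(x_j)^p\Big)^{1/p}$$

*holds with each of the following values $\vartheta\ge1$:*

- *(a) $\vartheta=T^{1-1/p}$;*
- *(b) $\vartheta=3L^{1-1/p}$, if $p\le2$;*
- *(c) $\vartheta=2L^{1/2}T^{1/2-1/p}$, if $p\ge2$;*
- *(d) $\vartheta=\theta$, if $N$ satisfies Assumption 1.*

*Proof.* Put $u_j=N(x_j)$. Part (a) follows from the triangle and Hölder inequalities, and (d) is immediate. By (2), the expectation is at most $\sqrt{2\log2^{L+1}}\,\|u\|_2\le2\sqrt L\|u\|_2$. Hölder's inequality then gives (c).

For (b), the terms with the $L$ largest values $u_j$ contribute at most $L^{1-1/p}\|u\|_p$. Each remaining value is at most $L^{-1/p}\|u\|_p$, so together they have Euclidean norm at most $L^{1/2-1/p}\|u\|_p$. By the preceding bound they contribute at most $2L^{1-1/p}\|u\|_p$. ∎

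For the rest of this subsection, fix an index set $S$ and a real number $M\ge\max\{|S|,d,3\}$. For $i\in S$, define

$$v_i(x)=\min\{1,N_i(x)\},\qquad r_i(x)=(v_i(x)-\tfrac12)_+,\qquad F(x)=\sum_{i\in S}\psi(N_i(x)).$$

For $k\ge1$, let

$$\mathcal V_k=\{v(x):F(x)\le k\},\qquad \mathcal R_k=\{r(x):F(x)\le k\}.$$

Both sets contain $0$. A set that is $\delta$-shattered by $\mathcal R_k$ is also $\delta$-shattered by $\mathcal V_k$, with its levels raised by $1/2$.

We consider only $\delta\in[1/(2M^2),1]$, and put $D=8d\log M$. Since $(M+1)(1+24M^3)\le M^8$, Lemma 3 gives a $\delta/3$-cover of cardinality at most $e^D$ for any family of at most $M$ seminorms.

**Lemma 5** (Superposition). *Let $I_1,\dots,I_m\subseteq S$, with $m\ge1$, be disjoint sets of size $L$, each $\delta$-shattered by $\mathcal V_k$. Put $T=\lfloor8D/L\rfloor+1$. Then $LT\le10D$, and every applicable value $\vartheta$ from Lemma 4 satisfies*

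$$mL\le(8\vartheta/\delta)^p\,Tk. \tag{3}$$

*Proof.* Fix the levels $t_i$. For $\sigma\in\{\pm1\}^{I_j}$, fix a point $x_j^\sigma$ with $F(x_j^\sigma)\le k$ such that $v(x_j^\sigma)$ witnesses $\sigma$.

The $2^L$ witnesses of one set are $2\delta$-separated, so $2^L\le e^D$. Hence $8D<LT\le8D+L\le10D$. The witness of the all-plus pattern also shows that $k\ge L\delta^p$. Suppose that (3) fails. Then $m>T$.

*Step 1: reduce the seminorms.* For $i\in I_j$ and each $\sigma\in\{\pm1\}^{I_j}$, choose $a_{i,\sigma}\in N_i^\circ$ with $\langle a_{i,\sigma},x_j^\sigma\rangle=N_i(x_j^\sigma)$. Define

$$\tilde N_i(x)=\max_\sigma|\langle a_{i,\sigma},x\rangle| .$$

Then $\tilde N_i\le N_i$, with equality at every point $x_j^\sigma$. These seminorms are fixed before any random choice below.

*Step 2: select sets that interfere little.* Draw independent uniform signs $\sigma_i$ on $\bigcup_jI_j$. Let $x_j$ be the point chosen for the resulting pattern on $I_j$.

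A uniform $T$-element subset $\mathcal T$ of $\{1,\dots,m\}$ contains a given pair of distinct indices with probability at most $T^2/m^2$. Since $\sum_jF(x_j)\le mk$, some fixed $\mathcal T$ satisfies

$$\mathbb E_\sigma\sum_{i\in I}c_i\le\frac{T^2k}{m}. \tag{4}$$

Here $I=\bigcup_{j\in\mathcal T}I_j$, and for $i\in I_j$ we write $c_i=\sum_{l\in\mathcal T\setminus\{j\}}\psi(N_i(x_l))$.

*Step 3: add the witnesses.* With fresh random signs $\zeta_j$, put $z=\sum_{j\in\mathcal T}\zeta_jx_j$. For $j\in\mathcal T$ and $i\in I_j$, let

$$e_i=\min\{1,\tilde N_i(z-\zeta_jx_j)\}.$$

The function $\min\{1,\tilde N_i\}$ is even and subadditive, so

$$\big|\min\{1,\tilde N_i(z)\}-v_i(x_j)\big|\le e_i. \tag{5}$$

We have $\mathbb E_\zeta e_i\le\vartheta c_i^{1/p}$. Indeed, if some $N_i(x_l)$ appearing in $c_i$ exceeds $1$, the right side is at least $1$. Otherwise $c_i=\sum_lN_i(x_l)^p$, and Lemma 4 applies. Jensen's inequality, (4), and the failure of (3) now give

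$$\frac1{LT}\sum_{i\in I}\mathbb Ee_i\le\vartheta\Big(\frac{Tk}{mL}\Big)^{1/p}\le\frac\delta8 .$$

By Markov's inequality, the expected number of $i\in I$ with $e_i\ge\delta/2$ is at most $LT/4$.

*Step 4: count patterns.* Let $\mathcal W$ be the $\delta/3$-cover given by Lemma 3 for $(\tilde N_i)_{i\in I}$. It does not depend on $\sigma$, and $|\mathcal W|\le e^D$.

Let $u\in\mathcal W$ approximate $(\min\{1,\tilde N_i(z)\})_{i\in I}$. By (5), $\operatorname{sign}(u_i-t_i)=\sigma_i$ whenever $e_i<\delta/2$. Together with (2), this yields

$$\frac{LT}2\le\mathbb E\max_{u\in\mathcal W}\sum_{i\in I}\sigma_i\operatorname{sign}(u_i-t_i)\le\sqrt{2DLT}.$$

Hence $LT\le8D$, a contradiction. ∎

From now on, let $A=d^{(p+1)/2}$. Under Assumption 1, we may instead take $A=\theta^pd$.

**Lemma 6** (Protected terms). *Let $0<\alpha\le1$ and $L=\lceil\alpha k/\delta^2\rceil$. There is $U\subseteq S$ with*

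$$|U|\le CA(\log M)^{(p+1)/2}/\alpha$$

*such that $\mathcal R_k$ does not $\delta$-shatter any $L$-element subset of $S\setminus U$.*

*Proof.* In the first two cases below, let $U$ be the union of a maximal disjoint family of $L$-element sets that are $\delta$-shattered by $\mathcal V_k$. Only its size needs checking, and we may assume that the family is nonempty.

*Case (i): $p\le2$.* Since $T\le10D/L$ and $L\delta^p\ge\alpha k$, Lemma 5 gives $|U|\le10(8\vartheta)^pD/\alpha$. The better of choices (a) and (b) satisfies

$$\vartheta^p\le9\min\{L,T\}^{p-1}\le9(10D)^{(p-1)/2}.$$

Under Assumption 1, use choice (d) instead.

*Case (ii): $p>2$ and $\alpha k>\sqrt D$.* Use choice (a) and $L\delta\ge\alpha k$ to obtain

$$|U|\le(8T/\delta)^pk\le80^pD^p(\alpha k)^{1-p}/\alpha\le80^pD^{(p+1)/2}/\alpha .$$

*Case (iii): $p>2$ and $\alpha k\le\sqrt D$.* Let $U$ consist of all $i$ such that $v_i\ge1/2$ for some $v\in\mathcal V_k$. Every vector of $\mathcal R_k$ vanishes outside $U$, so nothing is shattered there.

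Each singleton in $U$ is $1/4$-shattered by $\mathcal V_k$. Apply Lemma 5 to these singletons with choice (c). It gives

$$|U|\le64^p(10D)^{p/2}k\le CD^{(p+1)/2}/\alpha .\qquad∎$$

**Lemma 7** (Halving). *There are constants $C_1,C_2\ge1$ with the following property. For $1/M\le\alpha\le1$, there are a set $U\subseteq S$ and signs $\xi_i$ on $R=S\setminus U$, at most half of them positive, such that*

$$|U|\le C_1A(\log M)^{(p+5)/2}/\alpha$$

*and, for all $x\in\mathbb R^d$,*

$$\Big|\sum_{i\in R}\xi_i\psi(N_i(x))\Big|\le C_2\sqrt\alpha\,(\log M)^3F(x). \tag{6}$$

*Proof.* Put $h=\lceil2\log_2M\rceil$ and $\delta_b=2^{-b}$. Let $U$ be the union of the sets from Lemma 6 over $k\in\{1,2,4,\dots,2^h\}$ and $\delta\in\{\delta_1,\dots,\delta_h\}$. This gives the size bound. All vectors below are restricted to $R$.

**Part 1: one range of residuals.** Define

$$\chi(t)=\psi(t)-2^{-p}\psi(2t),\qquad \varphi(s)=(s+\tfrac12)^p-2^{-p}.$$

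Then $\chi(N_i(x))=\varphi(r_i(x))$. The function $\varphi$ vanishes at $0$ and is $p$-Lipschitz on $[0,1/2]$.

Fix one of the values $k$. By Lemmas 2 and 6, for each $1\le b\le h$ the restriction of $\mathcal R_k$ to $R$ has an $8\delta_b$-cover whose cardinality has logarithm at most $C\alpha k\delta_b^{-2}\log^2M$.

For $r\in\mathcal R_k$, choose an approximating element $u^b$ of this cover. Set $\hat r^b=(u^b-8\delta_b)_+$ coordinatewise, and $\hat r^0=0$. Then $0\le\hat r^b\le r$ and $\|r-\hat r^b\|_\infty\le16\delta_b$.

The support of $r$ has at most $2^pk$ elements. Therefore the increment $\Delta^b=\varphi(\hat r^b)-\varphi(\hat r^{b-1})$ satisfies

$$\|\Delta^b\|_2\le C\delta_b\sqrt k .$$

As $r$ varies, it takes at most $\exp(C\alpha k\delta_b^{-2}\log^2M)$ values.

If $\alpha k\delta_b^{-2}\le1$, no singleton in $R$ is $\delta_b$-shattered. Since $0\in\mathcal R_k$, all coordinates are then below $2\delta_b$, and $\Delta^b=0$.

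Otherwise, take random signs $\xi$. By Hoeffding's inequality and a union bound, all values of the increment satisfy

$$|\langle\xi,\Delta^b\rangle|\le Ck\sqrt\alpha\log M$$

except with probability at most $M^{-10}$, provided $C$ is large enough.

There are $h(h+1)<M^{10}$ pairs $(k,b)$, so some $\xi$ satisfies all these bounds. Replacing $\xi$ by $-\xi$ if necessary, at most half of its entries are positive.

If $F(x)\ge1$, choose $k$ with $F(x)\le k\le2F(x)$ and sum the increments for $r(x)$. The remaining error is at most $16pM\delta_h\le16p/M\le16p\sqrt\alpha$. Thus

$$\Big|\sum_{i\in R}\xi_i\chi(N_i(x))\Big|\le C\sqrt\alpha\,(\log M)^2F(x)\qquad\text{whenever }F(x)\ge1. \tag{7}$$

**Part 2: all ranges.** Telescoping gives

$$\psi(t)=\sum_{j=0}^{h-1}2^{-jp}\chi(2^jt)+2^{-hp}\psi(2^ht).$$

If $F(x)\ge1$, then $1\le F(2^jx)\le2^{jp}F(x)$. Apply (7) at each point $2^jx$. The last term contributes at most $M2^{-h}\le\sqrt\alpha$, so (6) follows.

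If $0<F(x)<1$, put $x'=F(x)^{-1/p}x$. No term is truncated at $x$ or at $x'$, and $F(x')=1$. Hence (6) follows by homogeneity. The case $F(x)=0$ is trivial. ∎

### A.2 Proof of Theorem 1 and Theorem 2

In both theorems, $Q=A\varepsilon^{-2}\log n\ge e$. Run Algorithm 1 with $M_*=C_*Q\log^{p+8}Q$, where $C_*$ is a large constant. Put

$$M_t=(3/4)^tn,\qquad \ell=1+\lceil\log_{4/3}n\rceil,\qquad \alpha_t=\frac{2C_1\ell A(\log M_t)^{(p+5)/2}}{M_t},$$

and

$$\varepsilon_t=C_2\sqrt{\alpha_t}\,\log^3M_t\le C\sqrt{\frac{\ell A\log^{p+8}M_t}{M_t}}.$$

Round $t$ is executed when $M_t>M_*$. Going back $j$ rounds from the last one multiplies the right side by at most $(1+j)^{(p+8)/2}(3/4)^{j/2}$, which is summable. Also, $M^{-1}\log^{p+8}M$ is decreasing for $M\ge M_*$. For large $C_*$, it follows that

$$\sum_t\varepsilon_t\le C\sqrt{\frac{\ell A\log^{p+8}M_*}{M_*}}\le\frac\varepsilon2 .$$

In particular, $1/M_t\le\alpha_t\le1$ in every executed round.

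Suppose that the support has size at most $M_t$ before round $t$. The nonzero weights lie in $\{1,2,4,\dots,2^t\}$, so there are at most $\ell$ classes. Apply Lemma 7 to each class with $M=M_t$ and $\alpha=\alpha_t$.

At most $M_t/2$ terms are protected in total, and at least half of the others are discarded. The new support therefore has size at most $3M_t/4=M_{t+1}$. By induction, the output has size at most $M_*$.

Multiply (6) by the weight of its class and sum over the classes. This shows that round $t$ changes $\sum_iw_i\psi(N_i(x))$ by a factor in $[1-\varepsilon_t,1+\varepsilon_t]$ for every $x$. The product of these factors lies in $[1-\varepsilon,1+\varepsilon]$. Lemma 1 completes the proof. ∎

### A.3 Proof of Corollary 1

Put $p=\max\{1,\gamma\}$, so that $t^\gamma\in\mathcal C_p$. In each round, apply Lemma 7 to the seminorms $w_i^{1/\gamma}N_i$ on the whole current support, treated as one class.

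The multipliers $1$ on $U$ and $1+\xi_i$ on $R$ form an $\varepsilon_t$-coreset of this family for $\psi$. By Lemma 1, they also form one for $t^\gamma$. The argument of Appendix A.2 now applies with $\ell=1$ and $Q=A\varepsilon^{-2}$. ∎

### A.4 Proof of Theorem 3

We combine three familiar tools: polynomial designs [17], maxima over nearly orthogonal vectors as used by Feldman [18], and the Hadamard lower bound for discrepancy (see [19]). Constants in this subsection may depend on $\rho$.

Since $\rho(t)\to0$ as $t\to0$ and $\rho$ is not identically zero, some $t_0$ satisfies $\rho(t_0)>\rho(t_0/2)$. Rescaling the argument and the value of $\rho$ does not affect (1). We may thus assume

$$\rho(1)-\rho(1/2)=1,\qquad\rho(t)\le Kt^p,\qquad K\ge1 .$$

In the bounded case, we also take $K\ge\rho_\infty:=\sup\rho$.

Choose a prime $q\in[\sqrt d/2,\sqrt d]$, and let $H$ be the largest power of two not exceeding $(22K\varepsilon)^{-2}$. Put

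$$B=\Big\lfloor\frac{q}{16\log(2H)}\Big\rfloor,\qquad k=BH,\qquad m=\lfloor(q/p)^p\rfloor .$$

The hypotheses ensure that $H,B\ge1$, $q\ge2p$, $m\ge2$, and

$$mk\ge c\,\frac{d^{(p+1)/2}}{\varepsilon^2\log(1/\varepsilon)}. \tag{8}$$

**Part 1: the norms.** Let $\Sigma\subseteq\{\pm1\}^k$ consist of all concatenations of $B$ vectors, each a row or a negated row of a fixed Hadamard matrix of order $H$. Then $\Sigma=-\Sigma$ and $|\Sigma|=(2H)^B\le e^{q/16}$.

If $y\in\mathbb R^k$ has $Z$ entries equal to $-1$, then

$$\max_{s\in\Sigma}\langle s,y\rangle\ge Z/\sqrt H. \tag{9}$$

To see this, consider a block $y'$ with $z\le H$ such entries. By orthogonality, some signed row has inner product with $y'$ at least $\|y'\|_2\ge\sqrt z\ge z/\sqrt H$. Summing over the blocks gives (9).

Next choose vectors $u_s\in\{\pm1\}^q$, for $s\in\Sigma$, with $|\langle u_s,u_{s'}\rangle|\le q/2$ for all $s\ne s'$, including $s'=-s$. Independent uniform vectors work with positive probability, because each pair fails with probability at most $2e^{-q/8}$.

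Identify $q^2$ of the $d$ coordinates with $\mathbb F_q^2$. Fix $m$ distinct polynomials over $\mathbb F_q$ of degree less than $\lceil p\rceil$. Any two agree at fewer than $p$ points. For such a polynomial $G$, write $x_G=(x_{(t,G(t))})_{t\in\mathbb F_q}$. For $1\le i\le k$, define the norm

$$N_{G,i}(x)=\max\Big\{p\|x\|_\infty,\ \tfrac12\|x_G\|_1,\ \max_{s\in\Sigma:\,s_i=1}|\langle u_s,x_G\rangle|\Big\}.$$

Let $x^{G,s}$ equal $u_s/q$ on the graph of $G$ and zero elsewhere. Then

$$N_{G',i}(x^{G,s})=\begin{cases}1,&G'=G,\ s_i=1,\\ 1/2,&G'=G,\ s_i=-1,\\ p/q,&G'\ne G.\end{cases} \tag{10}$$

Hence the total loss of these $mk$ terms at $x^{G,s}$ is at most $Kk+mkK(p/q)^p\le2Kk$.

**Part 2: one scale.** Pad the family with zero seminorms to obtain $n$ terms, and let $w$ be an $\varepsilon$-coreset. Fix $G$, put $y_i=w_{G,i}-1$, and let $Z$ count the indices $i$ with $w_{G,i}=0$.

By (10), the signed errors in (1) at $x^{G,s}$ and $x^{G,-s}$ differ by exactly $\langle s,y\rangle$. Therefore (9) gives

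$$Z/\sqrt H\le4\varepsilon Kk,$$

so $Z\le k/2$. This holds for every $G$, and thus $\|w\|_0\ge mk/2$. By (8), the first claim follows.

**Part 3: many scales.** Suppose that $\rho$ is bounded. Put $W=2m$ and $J=\lfloor\log(n/k)/\log W\rfloor$. The hypothesis on $n$ gives $J\ge c\log n/\log d$. Choose $\Lambda>1$ so large that

$$\rho(1/\Lambda)\le\varepsilon/n,\qquad\rho_\infty-\rho(\Lambda p/q)\le\varepsilon/n .$$

At each level $j=0,\dots,J-1$, include $W^j$ copies of every norm $\Lambda^{-j}N_{G,i}$. This uses at most $kW^J\le n$ terms, and we pad with zero seminorms.

Let $w$ be an $\varepsilon$-coreset. Letting $\|x\|_\infty\to\infty$ in (1) shows that the nonzero terms have total weight at most $2n$. Hence $|w_i-1|$ sums to at most $3n$ over them.

Fix $j$ and $G$, and consider the points $\Lambda^jx^{G,s}$.

- Level $j$ has total loss at most $2KkW^j$.
- The earlier levels contain at most $kW^j$ terms, each with loss in $[\rho_\infty-\varepsilon/n,\rho_\infty]$.
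- Every term at a later level has loss in $[0,\varepsilon/n]$.

The total loss is therefore at most $4KkW^j$. Moreover, replacing $s$ by $-s$ changes the signed error contributed by all levels other than $j$ by at most $3\varepsilon$.

Let $\bar w_i$ be the total weight of the copies of $\Lambda^{-j}N_{G,i}$, and put $y_i=\bar w_i/W^j-1$. Comparing (1) at $\Lambda^jx^{G,s}$ and $\Lambda^jx^{G,-s}$ gives

$$W^j\langle s,y\rangle\le8\varepsilon KkW^j+3\varepsilon\le11\varepsilon KkW^j\qquad\text{for all }s\in\Sigma .$$

By (9), at most $11\varepsilon K\sqrt H\,k\le k/2$ of the weights $\bar w_i$ vanish. Summing over $j$ and $G$ yields $\|w\|_0\ge Jmk/2$. Together with (8), this proves the second claim. ∎
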